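\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ms}{\bm{M}^*}
\newcommand{\one}{\bm{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Support Recovery in Sparse PCA\\ with Non-Random Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Song and Honorio gave a condition under which a semidefinite program recovers the support of a sparse leading eigenvector from noisy entries observed on a fixed set. We give a short, self-contained proof of their theorem, with the same tuning parameter and the same success probability. We first show that their condition forces every entry of the support block to be observed. We then bound the objective by the largest eigenvalue of one block-diagonal matrix, which gives optimality and uniqueness together. The only tools are the spectral theorem, Weyl's inequality and a scalar Chernoff bound. As a by-product, we obtain a recovery condition that does allow missing entries inside the support block.
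\end{abstract}

\section{Introduction}

Sparse principal component analysis (PCA) looks for a leading eigenvector with few non-zero coordinates. A standard convex method is the semidefinite program (SDP) of \citet{daspremont}. Its support recovery properties were studied for complete data by \citet{amini} and \citet{leivu}, and for entries missing uniformly at random by \citet{lee22}.

\citet{lee23} considered a fixed, non-random set of observed entries.\footnote{A conference paper on this problem followed \citep{lee24}. Our statement numbers and comparisons refer to the 2023 arXiv paper. We have not compared its text with that of the conference paper.} Their main theorem guarantees exact recovery in terms of the spectral gap, the noise level, and the connectivity and irregularity of the observation graph. Their proof is a primal-dual witness construction. It uses eight lemmas, a matrix tail bound derived from \citet{tropp}, and a spectral comparison between a matrix and its masked version.

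Our contribution is a simpler proof of that theorem (Theorem~\ref{thm:main}). It rests on three observations.
\begin{itemize}
\item The hypothesis makes the irregularity of the support block smaller than $1/2$. By integrality, this block is then fully observed, so no spectral comparison is needed.
\item The penalty dominates every entry joining the support to its complement. These entries can be discarded, so there is no interaction between blocks to estimate.
\item The noise must be controlled accurately only in the direction of the leading eigenvector. A crude bound on its spectral norm suffices, so no matrix concentration is needed.
\end{itemize}

Several ingredients come from earlier work. Bounding the objective by an eigenvalue is the weak duality of \citet{daspremont}. The candidate solution, and the cancellation of the noise on the complementary block, are those of \citet{lee23} and follow the approach of \citet{amini}. \citet{delpia} cancel all entries outside the support block in a certificate for the constrained form of the SDP. Our certificate is of the same kind, but it keeps the mean of the complementary block, whose entries may far exceed the penalty. Our eigenvector estimate is the one-vector, residual form of the $\sin\Theta$ theorem of \citet{davis}, which we prove where it is used. The deterministic theorem of \citet{leivu} is also close in spirit. It asks the penalty to dominate every entry of the perturbation and is itself proved by a primal-dual witness argument, and we do not use it. To our knowledge, the first observation above has not been made before.

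\textbf{Paper Organization.}
Sections~\ref{sec:problem} and~\ref{sec:methods} set up the model, the SDP and the graph quantities. Section~\ref{sec:main} states the theorem and two by-products. The complete proof is in Appendices~\ref{app:main}--\ref{app:graph}. Appendix~\ref{app:compare} compares our statement with the original one and is not part of the proof.

\textbf{Notation.}
We write $[d]=\{1,\dots,d\}$, $\one$ for the all-ones vector and $\bm e_i$ for a standard basis vector. Subscripts by index sets select sub-vectors and sub-matrices. The Euclidean and spectral norms are both written $\|\cdot\|_2$. We let $\|\bm Y\|_{1,1}=\sum_{i,j}|Y_{i,j}|$ and $\|\bm Y\|_{\max}=\max_{i,j}|Y_{i,j}|$. The entrywise product is $\circ$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. A symmetric matrix $\bm Y$ has eigenvalues $\lambda_1(\bm Y)\ge\lambda_2(\bm Y)\ge\cdots$ and gap $\bar\lambda(\bm Y)=\lambda_1(\bm Y)-\lambda_2(\bm Y)$.

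\section{Problem Definition}
\label{sec:problem}

\textbf{Sparse Principal Component.}
The unknown matrix $\Ms\in\mathbb R^{d\times d}$ is symmetric, with $\bar\lambda(\Ms)>0$ and unit leading eigenvector $\bm u$. Put $J=\supp(\bm u)$ and $s=|J|$. We take $s\ge3$, since the probability bounds below say nothing otherwise. If $J=[d]$, all terms and conditions involving $J^c$ are to be omitted.

\textbf{Incomplete and Noisy Observation.}
A fixed symmetric matrix $\bm A\in\{0,1\}^{d\times d}$ marks the observed entries. The data are
\[
\bm M=\bm S+\bm W,\qquad \bm S=\bm A\circ\Ms,\qquad \bm W=\bm A\circ\bm N .
\]
The noise $\bm N$ is a symmetric matrix. Its entries $N_{i,j}$, $i\le j$, are independent and satisfy $\mathbb E e^{\theta N_{i,j}}\le e^{\sigma^2\theta^2/2}$ for all real $\theta$, where $\sigma\ge0$. \citet{lee23} also require their distributions to be symmetric, which we will not need.

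\textbf{Goal.}
The task is to determine $J$ from $\bm M$.

\section{Methods}
\label{sec:methods}

\textbf{SDP Algorithm.}
Given a tuning parameter $\rho\ge0$, solve
\begin{equation}
\label{eq:sdp}
\max_{\bm X\succeq0,\ \tr(\bm X)=1}F(\bm X),\qquad
F(\bm X)=\langle\bm M,\bm X\rangle-\rho\|\bm X\|_{1,1}.
\end{equation}
We say that the SDP \emph{recovers $J$} if it has a unique maximizer $\hat{\bm X}$ and $\supp(\diag(\hat{\bm X}))=J$.

\textbf{Graph Properties.}
Graphs are undirected and may have loops. If $\mathcal K$ has adjacency matrix $\bm A_{\mathcal K}$, its degrees are the row sums of $\bm A_{\mathcal K}$. They form the diagonal matrix $\bm D_{\mathcal K}$, and the largest of them is $\Delta_{\max}(\mathcal K)$. The Laplacian is $\bm L_{\mathcal K}=\bm D_{\mathcal K}-\bm A_{\mathcal K}$. It is positive semidefinite and annihilates $\one$. The complement $\overline{\mathcal K}$ has adjacency matrix $\one\one^\top-\bm A_{\mathcal K}$. These conventions, and the next two definitions, follow \citet{lee23}.

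\begin{definition}[Algebraic Connectivity]
$\phi(\mathcal K)=\min\{\bm y^\top\bm L_{\mathcal K}\bm y:\ \bm y\perp\one,\ \|\bm y\|_2=1\}$.
\end{definition}

\begin{definition}[Irregularity]
$\psi(\mathcal K)=\max\{\Delta_{\max}(\mathcal K)-\phi(\mathcal K),\ \Delta_{\max}(\overline{\mathcal K})-\phi(\overline{\mathcal K})\}$.
\end{definition}

The observation graph $\G$ has adjacency matrix $\bm A$. Its edges inside $J$, between $J$ and $J^c$, and inside $J^c$ form the graphs $\G_{J,J}$, $\G_{J,J^c}$ and $\G_{J^c,J^c}$. We denote their maximum degrees by $\Delta_0$, $\Delta_1$ and $\Delta_2$, respectively, and abbreviate
\[
\Delta=\max\{\Delta_1,\Delta_2\},\qquad \phi=\phi(\G_{J,J}),\qquad \psi=\psi(\G_{J,J}).
\]
The Laplacians of $\G_{J,J}$ and its complement add up to $s\bm I-\one\one^\top$, so $\phi\le s$.

\section{Main Results}
\label{sec:main}

The following is Theorem~1 of \citet{lee23}, with its constant and tuning parameter written out.

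\begin{theorem}
\label{thm:main}
Let $\phi>0$, and let $\xi\ge0$ satisfy $\|\bm S_{J^c,J^c}\|_2\le(1+\xi)\|\Ms_{J^c,J^c}\|_2$. Suppose that
\begin{equation}
\label{eq:cond}
\|\Ms_{J,J}\|_2\,\psi+\sigma\sqrt{\Delta_0\log s}+s\|\Ms_{J^c,J}\|_2
+\frac{\|\Ms_{J^c,J^c}\|_2}{\sqrt s}+\sigma s\sqrt{\Delta\log d}
\le\frac{c\,\phi\,\bar\lambda(\Ms)\min_{i\in J}|u_i|}{s}
\end{equation}
with $c=1/(6+2\xi)$. Then the SDP with $\rho=2\sigma\sqrt{\Delta\log d}+\|\Ms_{J^c,J}\|_{\max}$ recovers $J$ with probability at least $1-2/s-4/d\ge1-6/s$.
\end{theorem}

The value of $\rho$ and the probability $1-2/s-4/d$ are those of the original proof. That proof also divides by $\phi$, and its unspecified constant $c$ also depends on a constant $\xi$ with the above property. Neither feature can be removed (Appendix~\ref{app:compare}). The original proof further requires $\|\bm S_{J^c,J}\|_2\le(1+\xi)\|\Ms_{J^c,J}\|_2$, which we do not.

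\textbf{Proof Technique.}
Suppose a symmetric matrix $\bm H$ differs from $\bm M$ by at most $\rho$ in every entry. Then $F(\bm X)\le\lambda_1(\bm H)$ for every feasible $\bm X$. We choose $\bm H$ to be block diagonal, and check that its largest eigenvalue is simple with an eigenvector that has the signs of $\bm u$. The projector onto this eigenvector is then the only feasible matrix that attains the bound. Appendix~\ref{app:main} deduces Theorem~\ref{thm:main} from the two results below.

\subsection{By-products}

The argument just described works for any pattern of observations, provided the conditions are placed on the mean $\bm S$ of the data.

\begin{theorem}[Recovery for an Arbitrary Pattern]
\label{thm:general}
Let $\bm v$ be a unit leading eigenvector of $\bm S_{J,J}$, with eigenvalue $\lambda$ and $m=\min_{i\in J}|v_i|>0$. Suppose that for some $g>0$,
\begin{align}
&\lambda_2(\bm S_{J,J})\le\lambda-g,\qquad \lambda_1(\bm S_{J^c,J^c})\le\lambda-g/2,\label{eq:gap}\\
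&\rho\ge\|\bm S_{J^c,J}\|_{\max}+2\sigma\sqrt{\Delta_1\log d},\qquad \rho\ge2\sigma\sqrt{\Delta_2\log d},\label{eq:lower}\\
&2\sigma\sqrt{s\log s}+s\rho\le gm/(2\sqrt2).\label{eq:upper}
\end{align}
Then, with probability at least $1-2/s-4/d$, the SDP recovers $J$ and its maximizer has rank one.
\end{theorem}

The proof is in Appendix~\ref{app:general}. The link to condition \eqref{eq:cond} is the next fact, proved in Appendix~\ref{app:graph}.

\begin{lemma}[Graphs of Small Irregularity]
\label{lem:graph}
Every graph $\mathcal K$ with at least two vertices has $\psi(\mathcal K)\ge0$. If $\psi(\mathcal K)<1/2$, then $\bm A_{\mathcal K}=\bm 0$ or $\bm A_{\mathcal K}=\one\one^\top$.
\end{lemma}

We will see that \eqref{eq:cond} implies $\psi\le2c/\sqrt s$. Thus Theorem~\ref{thm:main} allows missing entries only outside $J\times J$. This is not caused by our choice of $c$. It happens for any $c$ once $s>16c^2$, and it happens for all $s\ge3$ under the explicit conditions of \citet{lee23} (Appendix~\ref{app:compare}).

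Theorem~\ref{thm:general} has no such limitation. For example, let $\Ms=\beta\bm u\bm u^\top$ with $\beta>0$ and $\bm u_J=\one/\sqrt s$, and let $\G_{J,J}$ be any connected $k$-regular graph. Then $\bm S_{J,J}=(\beta/s)\bm A_{J,J}$. Since $\phi\le2k$, condition \eqref{eq:gap} holds with $\lambda=\beta k/s$ and $g=\beta\phi/s$. The theorem therefore applies with $\rho=2\sigma\sqrt{\Delta\log d}$ whenever
\[
\sigma\sqrt{s\log s}+\sigma s\sqrt{\Delta\log d}\le\frac{\beta\phi}{4\sqrt2\,s^{3/2}} .
\]

\section{Concluding Remarks}

The recovery theorem of Lee, Song and Honorio follows from a scalar union bound, one block-diagonal matrix and an integrality argument. The proof also shows that its hypothesis excludes missing entries in the support block. Theorem~\ref{thm:general} admits them, but it is stated in terms of the masked matrix. Finding graph conditions that guarantee its hypotheses for broad classes of $\Ms$ is a natural next step.

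\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We verify the hypotheses of Theorem~\ref{thm:general} with
\[
\bm v=\bm u_J,\qquad \lambda=\lambda_1(\Ms),\qquad g=\bar\lambda(\Ms),\qquad m=\min_{i\in J}|u_i|\le1/\sqrt s .
\]
Put $b=\|\Ms_{J^c,J^c}\|_2$. We have $\Ms_{J,J}\bm v=\lambda\bm v$, and $\bm y^\top\Ms\bm y\le\lambda-g$ for every unit vector $\bm y\perp\bm u$. Taking $\bm y$ supported on $J$ shows that $\bm v$ is a leading eigenvector of $\Ms_{J,J}$ and that $\lambda_2(\Ms_{J,J})\le\lambda-g$. In particular $g\le2\|\Ms_{J,J}\|_2$. Taking $\bm y$ supported on $J^c$ gives $\lambda\ge g-b$.

Since $\phi\le s$, the left side of \eqref{eq:cond} is at most $cgm$, and all its terms are non-negative. Its first term gives $\psi\le2cm\le 2c/\sqrt s<1/2$. As $\phi>0$, Lemma~\ref{lem:graph} yields $\bm A_{J,J}=\one\one^\top$. Hence $\bm S_{J,J}=\Ms_{J,J}$ and $\Delta_0=s$.

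The fourth term of \eqref{eq:cond} gives $b\le cg$. Therefore
\[
\lambda-\lambda_1(\bm S_{J^c,J^c})\ge(g-b)-(1+\xi)b\ge g-(2+\xi)cg\ge g/2,
\]
and \eqref{eq:gap} holds. Condition \eqref{eq:lower} holds by the choice of $\rho$. Finally, $\|\Ms_{J^c,J}\|_{\max}\le\|\Ms_{J^c,J}\|_2$, so the left side of \eqref{eq:upper} is at most twice the left side of \eqref{eq:cond}. It is thus at most $2cgm\le gm/3<gm/(2\sqrt2)$. \qed

\section{Proof of Theorem~\ref{thm:general}}
\label{app:general}

\subsubsection*{Step 1: Bounding the Noise}

Let $Y$ be an entry of $\bm W$ or a coordinate of $\bm W_{J,J}\bm v$. The entries in a row of $\bm W$ are independent and $\|\bm v\|_2=1$, so in both cases $\mathbb Ee^{\theta Y}\le e^{\sigma^2\theta^2/2}$. Chernoff's bound gives $\mathbb P(|Y|>\sigma t)\le2e^{-t^2/2}$ for $t\ge0$. We claim that, with probability at least $1-2/s-4/d$,
\begin{gather}
\|\bm W_{J,J}\|_{\max}\le\sigma\sqrt{6\log s},\qquad
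\max_{i\in J}|(\bm W_{J,J}\bm v)_i|\le\sigma\sqrt{6\log s},\label{eq:inside}\\
\|\bm W_{J^c,J}\|_{\max}\le2\sigma\sqrt{\Delta_1\log d},\qquad
\|\bm W_{J^c,J^c}\|_{\max}\le2\sigma\sqrt{\Delta_2\log d}.\label{eq:outside}
\end{gather}
Indeed, \eqref{eq:inside} concerns $s(s+1)/2+s\le s^2$ variables, so it fails with probability at most $s^2\cdot2s^{-3}=2/s$. For $k=1,2$, the $k$-th block in \eqref{eq:outside} has at most $d\Delta_k$ observed entries. Its bound fails with probability at most $d\Delta_k\cdot2d^{-2\Delta_k}$, which is at most $2/d$ for every integer $\Delta_k\ge0$. From now on, assume \eqref{eq:inside} and \eqref{eq:outside}.

\subsubsection*{Step 2: The Leading Eigenvector on the Support}

Put
\[
\bm z=\sign(\bm v),\qquad \bm E=\bm W_{J,J}-\rho\bm z\bm z^\top,\qquad
\bm B=\bm S_{J,J}+\bm E=\bm M_{J,J}-\rho\bm z\bm z^\top .
\]
Let $\varepsilon=\sigma\sqrt{6s\log s}+s\rho$. Multiplying \eqref{eq:upper} by $\sqrt{3/2}$ shows that $\varepsilon\le\sqrt3\,gm/4<gm/2$. By \eqref{eq:inside} and $m\le1/\sqrt s$,
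\[
\|\bm E\bm v\|_2\le\varepsilon<gm/2,\qquad
\|\bm E\|_2\le s\|\bm W_{J,J}\|_{\max}+s\rho\le\sqrt s\,\varepsilon<g/2 .
\]
Weyl's inequality $|\lambda_i(\bm B)-\lambda_i(\bm S_{J,J})|\le\|\bm E\|_2$ and \eqref{eq:gap} now give
\begin{equation}
\label{eq:separate}
\lambda_1(\bm B)>\lambda-g/2>\lambda_2(\bm B).
\end{equation}
Let $\bm x$ be a unit leading eigenvector of $\bm B$, oriented so that $\bm v=\alpha\bm x+\bm w$ with $\alpha\ge0$ and $\bm w\perp\bm x$. The component of $\bm E\bm v=(\bm B-\lambda\bm I)\bm v$ orthogonal to $\bm x$ is $(\bm B-\lambda\bm I)\bm w$. Hence, by \eqref{eq:separate},
\[
\tfrac g2\|\bm w\|_2\le\|(\bm B-\lambda\bm I)\bm w\|_2\le\|\bm E\bm v\|_2<\tfrac g2\,m .
\]
So $|w_i|<|v_i|$ for every $i\in J$, and $\alpha x_i=v_i-w_i$ is non-zero with the sign of $v_i$. That is, $\sign(\bm x)=\bm z$.

\subsubsection*{Step 3: Final Result}

With blocks indexed by $J$ and $J^c$, define
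\[
\bm H=\begin{pmatrix}\bm B&\bm 0\\ \bm 0&\bm S_{J^c,J^c}\end{pmatrix},
\qquad\text{so that}\qquad
\bm M-\bm H=\begin{pmatrix}\rho\bm z\bm z^\top&\bm M_{J,J^c}\\ \bm M_{J^c,J}&\bm W_{J^c,J^c}\end{pmatrix}.
\]
By \eqref{eq:lower} and \eqref{eq:outside}, $\|\bm M-\bm H\|_{\max}\le\rho$. Every feasible $\bm X$ therefore satisfies
\begin{equation}
\label{eq:chain}
F(\bm X)\le\langle\bm H,\bm X\rangle\le\lambda_1(\bm H).
\end{equation}
By \eqref{eq:gap} and \eqref{eq:separate}, the eigenvalue $\lambda_1(\bm H)$ is simple, and its eigenvector $\hat{\bm x}$ is $\bm x$ extended by zeros. Each feasible $\bm X$ is a convex combination of rank-one projectors, so the second inequality in \eqref{eq:chain} is an equality exactly at $\hat{\bm X}=\hat{\bm x}\hat{\bm x}^\top$. At this matrix the first inequality is an equality too, because
\[
\langle\bm M-\bm H,\hat{\bm X}\rangle=\rho(\bm z^\top\bm x)^2=\rho\|\hat{\bm X}\|_{1,1}.
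\]
Thus $\hat{\bm X}$ is the unique maximizer of \eqref{eq:sdp}. No coordinate of $\bm x$ vanishes, so its diagonal has support $J$. \qed

\section{Proof of Lemma~\ref{lem:graph}}
\label{app:graph}

Write $\bm A_{\mathcal K}=(a_{i,j})$. Fix $i\ne j$ and let $\bm y=\bm e_i-\bm e_j$, which is orthogonal to $\one$. As in Section~3 of \citet{lee23},
\[
\bm y^\top\bm A_{\mathcal K}\bm y=\bm y^\top\bm D_{\mathcal K}\bm y-\bm y^\top\bm L_{\mathcal K}\bm y
\le2\Delta_{\max}(\mathcal K)-2\phi(\mathcal K)\le2\psi(\mathcal K).
\]
The same bound holds for $\bm y^\top\bm A_{\overline{\mathcal K}}\bm y=-\bm y^\top\bm A_{\mathcal K}\bm y$. Hence
\[
|a_{i,i}+a_{j,j}-2a_{i,j}|\le2\psi(\mathcal K),
\]
and in particular $\psi(\mathcal K)\ge0$. If $\psi(\mathcal K)<1/2$, the integer on the left is zero. For entries in $\{0,1\}$ this means $a_{i,i}=a_{i,j}=a_{j,j}$. Since $i\ne j$ were arbitrary, all entries of $\bm A_{\mathcal K}$ are equal. \qed

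\section{Comparison with the Original Statement}
\label{app:compare}

\textbf{The Condition $\phi>0$ Is Needed.}
Let $\Ms=\bm u\bm u^\top$ and $\bm A=\bm 0$. Both sides of \eqref{eq:cond} vanish, but nothing is observed and the SDP has no unique maximizer.

\textbf{The Constant Must Depend on $\xi$.}
Fix any $c>0$. Let $s$ be a large power of two, $d=2s$ and $\sigma=0$. Let $\bm Q$ be the Sylvester--Hadamard matrix of order $s$. It is symmetric, with entries $\pm1$, eigenvalues $\pm\sqrt s$, $Q_{1,1}=1$ and $\one^\top\bm Q\one=s$. Take $\Ms$ block diagonal with $\Ms_{J,J}=\one\one^\top$ and $\Ms_{J^c,J^c}=3\bm Q$, and observe all its non-negative entries. Condition \eqref{eq:cond} reads $3\le c(\sqrt s-3)$, which holds for large $s$.

A feasible $\bm X$ supported on $J\times J$ has $1\le\|\bm X\|_{1,1}\le s$, so
\[
F(\bm X)\le(1-\rho)\|\bm X\|_{1,1}\le\max\{s-\rho s,\ 1-\rho\}.
\]
The matrices $\one\one^\top/s$ and $\bm e_1\bm e_1^\top$, placed in the block $J^c\times J^c$, have values $\frac32(s+1)-\rho s$ and $3-\rho$. The larger of these exceeds the bound above, so recovery fails for every $\rho$. Thus no absolute constant $c$ works in Theorem~\ref{thm:main}.

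\textbf{The Version with Five Conditions.}
Theorem~4 in the appendix of \citet{lee23} replaces \eqref{eq:cond} by five explicit inequalities. Put $\lambda=\lambda_1(\Ms)$, $g=\bar\lambda(\Ms_{J,J})$ and $m=\min_{i\in J}|u_i|$, and assume $\phi>0$. The first inequality is
\[
\|\Ms_{J,J}\|_2\,\psi+2\sigma\sqrt{\Delta_0\log s}+s\rho\le\frac{\phi gm}{2\sqrt2\,s}.
\]
It gives $\psi\le m/\sqrt2<1/2$. So the support block is again fully observed, and the inequality becomes \eqref{eq:upper}. The second and fifth inequalities imply \eqref{eq:lower}. The fourth implies $\|\bm S_{J^c,J^c}\|_2\le g/2$, which gives \eqref{eq:gap} provided $\lambda\ge g$. Under this proviso, Theorem~\ref{thm:general} yields their Theorem~4 with identical constants and without its third inequality.

The proviso holds when $\Ms\succeq0$. The original proof uses it without stating it, in the lower bound on $a_3$ in its Lemma~4, and it cannot simply be dropped. To see this, take $s=10$, $d=11$, $\sigma=0$ and $\rho=1$, with all entries observed. Let $\bm v=\one/\sqrt{10}$ and $\Ms_{J,J}=100\bm v\bm v^\top-99\bm I$, and let $\Ms$ vanish elsewhere. All five inequalities hold. Yet the asserted maximizer, $\bm v\bm v^\top$ extended by zeros, has value $-9$, while $\bm e_{11}\bm e_{11}^\top$ has value $-1$. Theorem~\ref{thm:main} needs no such proviso, because it uses the gap of the whole matrix, for which Appendix~\ref{app:main} shows $\lambda\ge\bar\lambda(\Ms)-\|\Ms_{J^c,J^c}\|_2$.

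\end{document}
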